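# Binary compressed sensing beyond the $L_1$ phase boundary by semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary signal can be reconstructed from underdetermined linear observations by minimizing the $L_1$-norm over the unit cube. Using the replica method, Doi and Ohzeki predicted the phase boundary $\alpha_c(\rho,\gamma)$ of this program for signal density $\rho$ and Gaussian matrices with bias $\gamma$. We prove their prediction in a stronger form. The same boundary is exact for every fixed level of the linear Lovász–Schrijver hierarchy, and below it branch-and-bound based on linear programming needs exponentially many nodes. We then show that the boundary can be crossed. For every $\rho\in(0,1)$ and every $\gamma$, $L_1$-norm minimization with one semidefinite constraint reconstructs the signal exactly, and stably under noise, at compression ratios strictly below $\alpha_c$. Fixed levels of the semidefinite hierarchy succeed down to a value $\alpha_*<\alpha_c$ given by a scalar variational formula.

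## 1. Introduction

Compressed sensing asks when a structured vector can be computed from fewer linear observations than it has entries [1, 2]. In multiuser detection and pooled testing the entries are bits. One then observes

$$y=Ax^0,\qquad A\in\mathbb R^{M\times N},\quad x^0\in\{0,1\}^N,\quad M<N, \tag{1}$$

and would like to solve the discrete problem

$$\min\{|x|_0:\ x\in\{0,1\}^N,\ Ax=y\}. \tag{2}$$

The $L_0$- and $L_1$-norms agree on binary vectors, so the simplest convex relaxation of Eq. (2) is

$$\min\{|x|_1:\ x\in[0,1]^N,\ Ax=y\}. \tag{3}$$

For centered Gaussian matrices, the cube constraint alone determines $x^0$ once $M/N$ exceeds $1/2$ [3, 4], and the phase boundary of Eq. (3) is known rigorously [5, 6]. Tanaka [7] and Flinth and Keiper [8] found that a non-zero mean of the matrix elements can help. Doi and Ohzeki [9] then obtained the boundary $\alpha_c(\rho,\gamma)$ for every bias by a replica calculation.

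Other ways of attacking Eq. (2) include semidefinite programming [10, 11] and annealing [12, 13]. To our knowledge, no polynomial-size convex relaxation of Eq. (2) has been proved to succeed below $\alpha_c$. This includes the classical case $\rho=1/2$, $\gamma=0$, where $\alpha_c=1/2$.

Our main contribution is to cross this boundary for every density and every bias. The basic semidefinite relaxation already does so (Theorem 2), and the semidefinite hierarchy reaches a boundary $\alpha_*<\alpha_c$ given by a variational formula (Theorem 3). We also prove the formula of Ref. [9] and show that the corresponding linear hierarchy does not move it at any fixed level (Theorem 1).

The comparison is among relaxations of Eq. (2), which need no prior and give a lower bound on its value. Methods of other kinds can use fewer observations. Examples are message passing with a known prior [14, 15] and lattice reduction with exponentially precise data [16].

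Section 2 defines the model and the relaxations. Sections 3 and 4 treat the linear and the semidefinite case, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Problem Settings

Fix $\alpha,\rho\in(0,1)$ and $\gamma\in\mathbb R$, and let $N\to\infty$ with $M/N\to\alpha$. The elements of $A$ are independent, with

$$A_{ij}\sim\mathcal N(\gamma/N,\,1/N). \tag{4}$$

The signal is any deterministic binary vector with $|x^0|_1/N\to\rho$. Conditioning covers the independent bits of Ref. [9]. "With high probability" (w.h.p.) means with probability tending to one.

Products of vectors are taken entrywise. We write $|h|$ for the Euclidean norm and set

$$\langle h\rangle=\frac1N\sum_ih_i,\qquad \|h\|=\frac{|h|}{\sqrt N},\qquad (h,h')_\gamma=\langle hh'\rangle+\gamma^2\langle h\rangle\langle h'\rangle,\qquad \|h\|_\gamma^2=(h,h)_\gamma .$$

The same notation is used for scalar random variables, with $\mathbb E$ in place of $\langle\cdot\rangle$. Put $s=1-2x^0$. The error $h=x-x^0$ of a point of the cube then satisfies $0\le sh\le1$.

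We use the hierarchies of Lovász and Schrijver [17]. Let $\mathcal L_0=\mathcal K_0$ be the feasible set of Eq. (3). A point $x\in\mathcal L_r$ belongs to $\mathcal L_{r+1}$ if it has a *witness*. This is a symmetric matrix $Y$ with $Y_{ii}=x_i(1-x_i)$, with $Ye_i=0$ whenever $x_i\in\{0,1\}$, and with

$$x+\frac{Ye_i}{x_i}\in\mathcal L_r,\qquad x-\frac{Ye_i}{1-x_i}\in\mathcal L_r\qquad\text{whenever }0<x_i<1. \tag{5}$$

The sets $\mathcal K_r$ are defined by the same recursion with the additional condition $Y\succeq0$. Every witness satisfies $AY=0$, and every binary solution of Eq. (1) lies in all these sets. In the variables $x$ and $xx^T+Y$, minimizing $|x|_1$ over $\mathcal L_r$ or $\mathcal K_r$ is a linear or semidefinite program of size $N^{O(r)}$.

The *basic semidefinite relaxation* with noise level $\nu\ge0$ is

$$\min\big\{|x|_1:\ Y\succeq0,\ \ Y_{ii}=x_i(1-x_i),\ \ |Ax-y|^2+\operatorname{tr}(AYA^T)\le\nu^2N\big\}. \tag{6}$$

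In the same variables it has one semidefinite constraint, of order $N+1$. For $\nu=0$ its set of feasible $x$ lies between $\mathcal K_1$ and $\mathcal K_0$.

## 3. Analysis of Linear Relaxations

Let $s$ and $W$ be independent scalar random variables with $\mathbb P(s=-1)=\rho$, $\mathbb P(s=1)=1-\rho$ and $W\sim\mathcal N(0,1)$. Define

$$\alpha_c(\rho,\gamma)=\min_{\tau\in\mathbb R}\left\{\mathbb E\,\big(s(W-\tau)\big)_+^2+\frac{\min(\tau,0)^2}{\gamma^2}\right\}. \tag{7}$$

For $\gamma=0$, the second term is dropped and $\tau\ge0$ is imposed. Let $\tau_c$ be the minimizer and put $u=s\,(s(W-\tau_c))_+$.

The first term of Eq. (7) has derivative $-2\mathbb Eu$ at $\tau_c$, and its derivative at $0$ has the sign of $2\rho-1$. For $\rho\le1/2$ we thus have $\tau_c\ge0$ and $\mathbb Eu=0$. For $\rho>1/2$ we have $\mathbb Eu<0$ and $\tau_c=\gamma^2\mathbb Eu$. In both cases, Gaussian integration by parts gives

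$$\alpha_c=\|u\|_\gamma^2=\mathbb E[Wu]=\mathbb P(u\ne0)=(1-2\rho)H(\tau_c)+\rho, \tag{8}$$

where $H(t)=\mathbb P(W>t)$. This is the boundary of Ref. [9], in which $\tau_c$ appears as $(1-\tilde p)/\sqrt{\tilde\chi}$.

If $sh\ge0$, then $(W-\tau_c)h\le uh$. Since $\tau_c\ge\gamma^2\mathbb Eu$, we obtain

$$\mathbb E[Wh]\le(u,h)_\gamma\qquad\text{whenever }sh\ge0,\ \mathbb Eh\le0. \tag{9}$$

**Theorem 1.** *If $\alpha>\alpha_c$, then w.h.p. $x^0$ is the unique solution of Eq. (3). If $\alpha<\alpha_c$, there is $c>0$ such that, for each fixed $r\ge0$, the following hold w.h.p.*

*(a) $\min_{x\in\mathcal L_r}|x|_1\le|x^0|_1-cN$.*

*(b) Every face of the cube of codimension at most $cN$ contains a point $x$ with $Ax=y$ and $|x|_1\le|x^0|_1-cN$.*

Almost surely, $x^0$ is the only binary solution of Eq. (1). Consider a branch-and-bound method that branches on coordinates and bounds each node by its linear program. By (b), it cannot close any node of depth at most $cN$. Its tree therefore has at least $2^{cN}$ leaves, whatever the branching rule.

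## 4. Analysis of Semidefinite Relaxations

**Theorem 2.** *For every $\rho\in(0,1)$ and $\gamma\in\mathbb R$ there are $\varepsilon,C>0$ such that the following holds w.h.p. whenever $\alpha>\alpha_c-\varepsilon$. For all $\nu\ge0$ and all $y$ with $\|y-Ax^0\|\le\nu$, every solution $\hat x$ of Eq. (6) satisfies*

$$|\hat x-x^0|_1\le C\nu N .$$

*In particular, noiseless reconstruction is exact.*

For $\alpha_c-\varepsilon<\alpha<\alpha_c$, a single semidefinite program thus solves Eq. (2), while branch-and-bound needs exponentially many linear programs.

The gain comes from a restriction on the diagonal of $Y$. If $Y\succeq0$, $AY=0$, and no eigenvalue carries a fixed fraction of the trace, then

$$\Big(\sum_i\sqrt{Y_{ii}}\Big)^2\ge(1-o(1))\,M\sum_iY_{ii} \tag{10}$$

(Lemma 2). At $\alpha_c$, Eq. (3) begins to fail along a direction with profile $u$. By Eq. (8), this direction has about $M$ non-zero entries, and their sizes are unequal. By the Cauchy–Schwarz inequality, a diagonal with this profile violates Eq. (10).

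Imposing Eq. (10) on the error leads to a new boundary. Call $(\xi,\theta)$ *admissible* if $\theta\ge0$ is a number, $\xi\ge0$ is a square-integrable random variable defined jointly with $(s,W)$, and

$$\mathbb E\xi=1,\qquad\theta\xi\le1,\qquad\mathbb E[s\xi]\le0 .$$

Here $\theta\xi$ represents the absolute error of one coordinate. With $v=\xi(1-\theta\xi)$, define

$$\alpha_*(\rho,\gamma)=\sup_{(\xi,\theta)\text{ admissible}}\ \min\left\{\frac{(\mathbb E[Ws\xi])_+^2}{\|s\xi\|_\gamma^2},\ \frac{(\mathbb E\sqrt v)^2}{\mathbb Ev}\right\}, \tag{11}$$

where the second ratio is $1$ if $v=0$. By Eqs. (8) and (9), the supremum of the first ratio alone is $\alpha_c$.

**Theorem 3.** *For every $\rho\in(0,1)$ and $\gamma\in\mathbb R$, we have $\alpha_*<\alpha_c$. If $\alpha>\alpha_*$, there are $r$ and $c>0$, independent of $N$, such that w.h.p.*

$$|x|_1-|x^0|_1\ge c\,|x-x^0|_1\qquad\text{for all }x\in\mathcal K_r .$$

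*Hence $x^0$ is the unique minimizer of the $L_1$-norm over $\mathcal K_r$.*

The conclusion also holds for a fixed level of the Lasserre hierarchy, which refines the sets $\mathcal K_r$ [18]. The substitution $x\mapsto1-x$ gives the same strict improvement for the mirrored program of Refs. [6, 8].

The gain holds at every $(\rho,\gamma)$, but it need not be large. For example, $\theta=0$ and $\xi\propto\max(sW,0.005)$ give $\alpha_*(1/2,\gamma)>0.49$.

## 5. Conclusion

The curve predicted by Doi and Ohzeki is the exact limit of $L_1$-norm minimization over the cube, of all fixed levels of its linear Lovász–Schrijver tightening, and of subexponential branch-and-bound based on it. Semidefinite relaxations of the same problem succeed strictly below this curve.

Two questions remain. The first is the exact location of the semidefinite transitions. Theorems 2 and 3 give sufficient conditions only: we have neither computed $\varepsilon$ nor proved failure below $\alpha_*$. The second concerns non-Gaussian matrices, such as those of pooled testing, where the rotation invariance used for Theorem 2 is unavailable.

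## Appendix: Detailed proofs of Theorems 1–3

### A.1 Standard tools

Write $A=G/\sqrt N+(\gamma/N)\mathbf 1\mathbf 1^T$ with $G$ standard Gaussian. Let $g\in\mathbb R^M$ and $W\in\mathbb R^N$ be independent standard Gaussian vectors. Gordon's inequality [19], in the form of Ref. [20], states that for compact sets $U,V$ and continuous $\varphi$,

$$\mathbb P\Big(\min_{h\in U}\max_{\lambda\in V}\{\lambda\cdot Gh+\varphi(h,\lambda)\}<t\Big)\le2\,\mathbb P\Big(\min_{h\in U}\max_{\lambda\in V}\{|h|\,g\cdot\lambda\pm|\lambda|\,W\cdot h+\varphi(h,\lambda)\}\le t\Big). \tag{A-1}$$

Either sign may be used, and no convexity is needed. By transposition, it also holds with $\min_\lambda\max_h$ on both sides.

Put $R(h)=\big\|\,\|h\|g+\gamma\langle h\rangle\mathbf 1\big\|$. For each $\delta>0$, outside an event of exponentially small probability, $|R(h)-\sqrt\alpha\|h\|_\gamma|\le\delta\|h\|$ for all $h$. Take $V$ to be the unit sphere. Uniformly over deterministic compact $U\subset\{\|h\|\le1\}$, continuous $f$ and real $t$, we get

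$$\mathbb P\Big(\min_U\{\|Ah\|+f(h)\}<t-\delta\Big)\le2\,\mathbb P\Big(\min_U\{\sqrt\alpha\|h\|_\gamma-\langle Wh\rangle+f(h)\}\le t\Big)+o(1). \tag{A-2}$$

Set $u_i=s_i(s_i(W_i-\tau_c))_+$. The empirical law of $(s_i,W_i,u_i)$ converges in probability to its scalar counterpart in the quadratic Wasserstein distance $d_2$. The derivation of Eq. (9) therefore gives, w.h.p.,

$$\langle Wh\rangle\le(u,h)_\gamma+o(1)\|h\|\qquad\text{for all }h\in\mathcal C:=\{h:\ sh\ge0,\ \langle h\rangle\le0\}. \tag{A-3}$$

We also use two concentration inequalities [21]. An $L$-Lipschitz function of a standard Gaussian vector falls $t$ below its median with probability at most $e^{-t^2/(2L^2)}$. An $L$-Lipschitz function of a Haar matrix in $SO(n)$, for the Frobenius norm $|\cdot|_F$, deviates from its mean by $t$ with probability at most $2e^{-cnt^2/L^2}$.

### A.2 Proof of Theorem 1

Let $\alpha>\alpha_c$. By Eqs. (8) and (A-3), $\langle Wh\rangle\le(\sqrt{\alpha_c}+o(1))\|h\|_\gamma$ on $\mathcal C$. Equation (A-2) then gives $\mathcal C\cap\ker A=\{0\}$ w.h.p., which is the first assertion.

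**Proof of (b).** Let $\alpha<\alpha_c$. Multiply the scalar variable $su$ by a factor slightly below one on $\{s=1\}$, clip it to $[1/t,t]$ for a large $t$, and divide by $2t$. Call the result $sh^\circ$. By Eq. (8), the function $h^\circ(s,W)$ satisfies, for some $\delta>0$,

$$\delta\le sh^\circ\le1-\delta,\qquad\mathbb Eh^\circ\le-2\delta,\qquad\mathbb E[Wh^\circ]\ge\sqrt\alpha\|h^\circ\|_\gamma+2\delta .$$

For $|S|\le cN$ and $\sigma\in\{0,1\}^S$, let

$$B=\{h:\ h_S=\sigma-x^0_S,\ \ \delta\le s_ih_i\le1-\delta\ \ (i\notin S),\ \ \langle h\rangle\le-\delta\}.$$

Define $h'$ to equal $\sigma-x^0_S$ on $S$ and $h^\circ(s_i,W_i)$ elsewhere. The modification on $S$ has norm $\|\cdot\|$ at most $\sqrt c$. Hence there is $c_0>0$ such that, for all small $c$, we have $h'\in B$ and $\langle Wh'\rangle>R(h')$ with probability at least $1-e^{-c_0N}$.

If the convex set $B$ misses $\ker A$, separation gives $\min_{|\lambda|=1}\max_{h\in B}\lambda\cdot Ah<0$. Apply the transposed form of Eq. (A-1) to $\sqrt NA$. When $h'\in B$, the auxiliary value is at least $N(\langle Wh'\rangle-R(h'))$. Thus

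$$\mathbb P(B\cap\ker A=\emptyset)\le2e^{-c_0N}.$$

For small $c\le\delta$ there are fewer than $e^{c_0N/2}$ pairs $(S,\sigma)$, and a union bound proves (b).

For (a) we need witnesses with small off-diagonal entries.

**Lemma 1.** *Fix $r$ and $\eta>0$. W.h.p., for every $S$ with $|S|\le r$ and every $v\in[-1,1]^N$ vanishing on $S$, there is a symmetric $Y$ with $AY=0$, with diagonal $v$, with zero rows in $S$, and with $|Y_{ij}|\le\eta$ for $i\ne j$.*

*Proof.* Delete the columns in $S$, leaving $n$ columns. All exceptional probabilities below are smaller than any power of $N$, which permits a union bound over $S$.

Let $P$ be the orthogonal projector onto $\ker A\cap\mathbf 1^\perp=\ker G\cap\mathbf 1^\perp$. This is a uniformly random subspace of $\mathbf 1^\perp$ of dimension $n-1-M$. Concentration gives

$$\max_{i,j}|P_{ij}-(1-\alpha)I_{ij}|=o(1). \tag{A-4}$$

For distinct $i,j,l$, permutation symmetry and $P^2=P$ now give $\mathbb EP_{il}^2=(\alpha(1-\alpha)+o(1))/n$ and $\mathbb EP_{il}P_{lj}=o(1/n)$. Let $\bar v$ be the mean of the $n$ entries of $v$, and put

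$$D_v=\frac{\operatorname{diag}(v-\alpha\bar v\mathbf 1)}{(1-\alpha)^2},\qquad\Delta_v=PD_vP-\operatorname{diag}(v).$$

The entries of $\Delta_v$ are bounded and have expectation $o(1)$, uniformly in $v$.

Fix a small $\beta>0$. If a matrix $E$ has $k$ entries $\pm1$ and is otherwise zero, then $\operatorname{tr}(E\Delta_v)$ is an $O(\sqrt k)$-Lipschitz function of $P$. It therefore exceeds $k\beta$ with probability at most $2e^{-cNk\beta^2}$. There are at most $(2N^2)^k$ such matrices, and a sup-norm net for $v$ of mesh proportional to $\beta$ has $(C/\beta)^N$ points. For a large constant $k$, a union bound shows that every $\Delta_v$ has fewer than $k$ entries exceeding $2\beta$ in absolute value.

Let $Z$ be symmetric, with $PZP=0$ and $\sum_{i,j}|Z_{ij}|=1$. Expanding $(PZP)_{ij}=0$ with Eq. (A-4) gives $\max_{i,j}|Z_{ij}|=o(1)$. Hence

$$|\operatorname{tr}(Z\operatorname{diag}(v))|=|\operatorname{tr}(Z\Delta_v)|\le2\beta+o(1)\le3\beta .$$

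By duality of the entrywise $\ell_1$- and sup-norms, some symmetric $Y_1=PY_1P$ is entrywise within $3\beta$ of $\operatorname{diag}(v)$. Apply this repeatedly to the rescaled error on the diagonal and sum the geometric series. The sum has diagonal $v$ and off-diagonal entries of size at most $3\beta/(1-3\beta)\le\eta$. ∎

**Proof of (a).** We may assume $r\ge1$. Put $\eta=\delta^2/(4r)$ and $\delta_t=\delta(r+t)/(2r)$. We claim that, for $0\le t\le r$, a point $x\in\mathcal L_0$ lies in $\mathcal L_t$ if it has at most $r-t$ binary coordinates and all others are in $[\delta_t,1-\delta_t]$.

The case $t=0$ is trivial. For the induction step, take $Y$ from Lemma 1 with $v=x(1-x)$. Each move in Eq. (5) makes coordinate $i$ binary, keeps the earlier binary coordinates, and changes the others by at most $2\eta/\delta=\delta_t-\delta_{t-1}$. Both new points, and $x$ itself, thus lie in $\mathcal L_{t-1}$. This proves the claim. Apply it with $t=r$ to the point obtained in the proof of (b) for $S=\emptyset$. ∎

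### A.3 Proof of Theorem 2

We show that, for a sufficiently small $\varepsilon$ and $\alpha=\alpha_c-\varepsilon$, w.h.p. there is no matrix $Q\succeq0$ whose diagonal $\xi$ satisfies

$$\langle\xi\rangle=1,\qquad\langle s\xi\rangle\le0,\qquad\|A(s\xi)\|+\frac1N\operatorname{tr}(AQA^T)\le\varepsilon. \tag{A-5}$$

Adding rows preserves this statement.

To deduce the theorem, let $(\hat x,Y)$ solve Eq. (6), and put $h=\hat x-x^0$ and $Q=Y+hh^T$. The diagonal of $Q$ is $sh$. Feasibility of $(x^0,0)$ gives $\langle h\rangle\le0$. The constraint in Eq. (6) gives $\|Ah\|\le2\nu$ and $\operatorname{tr}(AQA^T)\le4\nu^2N$. By homogeneity, $\varepsilon\langle sh\rangle\le2\nu+4\nu^2$. Since $\langle sh\rangle\le1$, the theorem follows with $C=6/\varepsilon$.

We choose a small $\beta>0$ first and $\varepsilon<\alpha_c/2$ afterwards. The constants $c,C$ below depend only on $\rho$ and $\gamma$. The symbol $o_\varepsilon(1)$ denotes a bound that tends to zero with $\varepsilon$ for fixed $\beta$. Let $\zeta=su/\mathbb E[su]$ be the normalized scalar profile.

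**Step 1: all near-failure directions are close to each other.** We use the stability argument of Ref. [22]. Let $U$ consist of those $h\in\mathcal C$ with $\|h\|_\gamma^2=\alpha_c$ for which the empirical law of $(s,h)$ is at $d_2$-distance at least $\sqrt{6\varepsilon}$ from the law of $(s,u)$. On $U$, Eq. (A-3) gives

$$\langle Wh\rangle\le\alpha_c-\tfrac12\|h-u\|_\gamma^2+o(1)\le\alpha_c-3\varepsilon+o(1).$$

Since $\sqrt\alpha\|h\|_\gamma\ge\alpha_c-\varepsilon$, Eq. (A-2) shows that w.h.p. $\|Ah\|>\varepsilon$ on $U$.

Every member of the convex set

$$\mathcal D=\{h\in\mathcal C:\ \langle sh\rangle=1,\ \|Ah\|\le\varepsilon\}$$

has $\|h\|_\gamma\ge1$. After scaling down to norm $\sqrt{\alpha_c}$, it therefore lies outside $U$. Consequently,

$$d_2\big(\text{empirical law of }(s,sh),\ \text{law of }(s,\zeta)\big)=o_\varepsilon(1)\qquad(h\in\mathcal D). \tag{A-6}$$

In particular, $\|h\|^2=\mathbb E\zeta^2+o_\varepsilon(1)$ on $\mathcal D$. The parallelogram law, applied to two points and their midpoint, shows that $\mathcal D$ has diameter $o_\varepsilon(1)$.

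**Step 2: a symmetry that preserves the optimal vertex.** By Theorem 1, w.h.p. the linear program

$$\min\{\langle h\rangle:\ Ah=0,\ sh\ge0,\ \langle sh\rangle=1\}$$

has a negative value. Let $h^*\in\mathcal D$ be an optimal vertex, with support $S$. Almost surely any $M$ columns of $A$ are independent, so $|S|=M+1$. By Eq. (A-6), $s$ takes both signs on $S$.

The multipliers defined by $A_S^T\lambda+\kappa s_S=\mathbf 1_S$ therefore have $\lambda\ne0$. For each fixed $S$ they depend on $A_S$ only. Hence the reduced costs $s_j(1-\kappa s_j-\lambda\cdot Ae_j)$, $j\notin S$, are almost surely non-zero. By optimality they are positive, and $h^*$ is the unique optimum.

Fix $S$. The law of $A_S$ is invariant under right multiplication by orthogonal maps fixing $\mathbf 1_S$ and $s_S$. Conditionally on $\ker A_S$ and on the other columns, it is therefore invariant under the orthogonal maps that fix

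$$\mathcal F=\ker A_S+\operatorname{span}(\mathbf 1_S,s_S)\subset\mathbb R^S$$

pointwise. These maps preserve $\ker A_S$, the multipliers and the reduced costs. They thus preserve the event that $S$ is the optimal support, and the invariance persists conditionally on $(S,h^*)$.

Let $n=\lceil\beta^3N\rceil$. Let $\mathcal V_0$ be spanned by the eigenvectors of the $n$ smallest eigenvalues of $A_S^TA_S$, and let $\mathcal V$ be its projection onto $\mathcal F^\perp$. Given $(S,h^*)$ and $\dim\mathcal V\le n$, the subspace $\mathcal V$ is uniformly distributed in $\mathcal F^\perp$.

**Step 3: near-null vectors lie near $\mathcal F+\mathcal V$.** W.h.p. the operator norm of $A$ is at most $C$. For $|z|=1$, the Gaussian density bound gives $\mathbb P(|Az|\le2b)\le(Cb)^M$. The unit vectors with at most $M+1-n$ non-zero entries have a $(b/C)$-net of size at most $2^N(3C/b)^{M+1-n}$.

The product of these two bounds is at most $C_1^Nb^{n-1}$, with $C_1=C_1(\rho,\gamma)$. It tends to zero for a small $b=b(\beta)>0$. Thus w.h.p. $|Az|\ge b|z|$ for all such sparse vectors. By the Courant–Fischer theorem, $|A_Sz|\ge b|z|$ on $\mathcal V_0^\perp$. Regarding $\mathbb R^S$ as a subspace of $\mathbb R^N$, we obtain

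$$\min_{z'\in\mathcal F+\mathcal V}\|z-z'\|\le\frac Cb\big(\|Az\|+\|z\mathbf 1_{S^c}\|\big)\qquad(z\in\mathbb R^N). \tag{A-7}$$

**Step 4: only multiples of $h^*$ can be small where $h^*$ is small.** Let $T=\{i:\beta\le s_ih_i^*\le2\beta\}$ and $T_\pm=\{i\in T:s_i=\pm1\}$. Given either value of $s$, the density of $\zeta$ on $(0,1)$ is bounded above and below by positive constants. For small $\varepsilon$, Eq. (A-6) thus gives $c\beta N\le|T_\pm|\le C\beta N$.

Condition as in Step 2, and apply concentration on a $1/4$-net of the unit sphere of $\mathcal V$, which has at most $9^n$ points. W.h.p., all $p\in\mathcal V$ satisfy

$$\|p\mathbf 1_T\|^2\ge\Big(\frac{|T|-3}{M+1}-C\beta^{3/2}\Big)\|p\|^2,\qquad|\langle p\mathbf 1_{T_\pm}\rangle|\le C\beta^{3/2}\|p\| .$$

For $w=(a_1+a_2s)\mathbf 1_S+p$ with $p\in\mathcal V$, expanding the square gives, for small $\beta$,

$$\|w\mathbf 1_T\|^2\ge(c\beta-C\beta^{3/2})\big(a_1^2+a_2^2+\|p\|^2\big)\ge c'\beta\|w\|^2. \tag{A-8}$$

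**Step 5: contradiction.** Fix $A$ satisfying the preceding conclusions, and suppose that $Q$ satisfies Eq. (A-5). Then $s\xi\in\mathcal D$, so $\|\xi-sh^*\|=o_\varepsilon(1)$. Let $z\sim\mathcal N(0,Q)$. Since $\mathbb Ez_i^2=\xi_i$,

$$\mathbb E\|z\|^2=1,\qquad\mathbb E\|Az\|^2\le\varepsilon,\qquad\mathbb E\|z\mathbf 1_{S^c}\|^2=o_\varepsilon(1),\qquad\mathbb E\|z\mathbf 1_T\|^2\le C\beta^2+o_\varepsilon(1).$$

By Eq. (A-7), we can decompose $z=ah^*+w+e$, linearly in $z$, with $w$ as in Step 4 and $\mathbb E\|e\|^2=o_\varepsilon(1)$. Since $\|h^*\mathbf 1_T\|^2\le C\beta^3$, Eq. (A-8) gives

$$\mathbb E\|w\|^2\le C\beta+C\beta^2\,\mathbb Ea^2+o_\varepsilon(1).$$

Also $\|h^*\|\ge1$, so $\theta:=\mathbb Ea^2\le C+C\,\mathbb E\|w\|^2$. For small $\beta$ and then small $\varepsilon$, it follows that $\theta\le C$ and $\mathbb E\|z-ah^*\|^2\le C\beta$. By the Cauchy–Schwarz inequality,

$$\frac1N\sum_i|\xi_i-\theta(h_i^*)^2|\le\frac1N\sum_i\mathbb E|z_i^2-a^2(h_i^*)^2|\le C\sqrt\beta .$$

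Equation (A-6) now yields $\mathbb E|\zeta-\theta\zeta^2|\le C\sqrt\beta+o_\varepsilon(1)$. However, $\inf_{\theta\ge0}\mathbb E|\zeta-\theta\zeta^2|>0$, because $\zeta$ has a density on $(0,\infty)$. This is a contradiction for small $\beta$ and $\varepsilon$. ∎

### A.4 Proof of Theorem 3

We first make Eq. (10) precise. The question of which diagonals occur for semidefinite matrices with a prescribed kernel is the ellipsoid fitting problem of Ref. [23]. We need a necessary condition that allows the diagonal to depend on $A$.

**Lemma 2.** *For every $\delta>0$ there is $\eta>0$ such that w.h.p. the following holds. If $Y\succeq0$, $AY=0$ and $|Y|_F\le\eta\operatorname{tr}Y$, then the diagonal $v$ of $Y$ satisfies*

$$\langle\sqrt v\rangle\ge(\sqrt\alpha-\delta)\sqrt{\langle v\rangle}.$$

*Proof.* Assume $\delta<\sqrt\alpha$ and put $\beta=\delta/5$. Consider the vectors $d$ with $\|d\|\le2$ whose entries are positive integer multiples of $\beta$. There are at most $2^{2N/\beta}$ of them. For each, put

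$$D=\operatorname{diag}\big(\sqrt{\langle d\rangle/d_i}\big),\qquad B_d=\begin{pmatrix}D\\ A/\beta\end{pmatrix}.$$

We have $\langle Wz\rangle\le(\langle dW^2\rangle/\langle d\rangle)^{1/2}\|Dz\|$. Moreover, $\langle dW^2\rangle$ has mean $\langle d\rangle\ge\beta$ and variance at most $8/N$. Apply Eq. (A-2) with $f(z)=\|Dz\|$. With probability tending to one uniformly in $d$,

$$\|Az\|+\|Dz\|\ge(\sqrt\alpha-\beta)\|z\|\qquad\text{for all }z .$$

On this event the smallest singular value of $B_d$ is at least $(\sqrt\alpha-\beta)/\sqrt{1+\beta^2}\ge\sqrt\alpha-2\beta$.

The sum of the $k$ smallest singular values of $B_d$ therefore has median at least $k(\sqrt\alpha-2\beta)$. By the Hoffman–Wielandt inequality, this sum is $\sqrt{k/N}/\beta$-Lipschitz in $G$. It falls below $k(\sqrt\alpha-3\beta)$ with probability at most $e^{-k\beta^4N/2}$. Take $k=\lceil4\beta^{-5}\rceil$. By a union bound, w.h.p. every $B_d$ has fewer than $k$ singular values below $\sqrt\alpha-3\beta$.

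Set $\eta=\beta/k$ and normalize $Y\ne0$ by $\langle v\rangle=1$. Choose $d$ with $\sqrt{v_i}<d_i\le\sqrt{v_i}+\beta$. Since $AY=0$,

$$N\langle d\rangle^2\ge\operatorname{tr}(B_dYB_d^T)\ge(\sqrt\alpha-3\beta)^2(\operatorname{tr}Y-k|Y|_F)\ge(\sqrt\alpha-3\beta)^2(1-\beta)N .$$

Hence $\langle\sqrt v\rangle\ge\langle d\rangle-\beta\ge\sqrt\alpha-5\beta$. ∎

**Lemma 3.** *Let $a\in(0,1)$ and $\delta_n\to0$, and let the laws of $(s_n,W_n)$, with $s_n=\pm1$, converge to that of $(s,W)$ in $d_2$. Suppose that $\xi_n\ge0$ is square integrable, $\theta_n\ge0$, $\mathbb E\xi_n=1$ and $\theta_n\xi_n\le1$. With $v_n=\xi_n(1-\theta_n\xi_n)$, suppose also that*

$$\mathbb E[s_n\xi_n]\le\delta_n,\qquad\mathbb E\sqrt{v_n}\ge\sqrt{a\,\mathbb Ev_n}-\delta_n,\qquad\mathbb E[W_ns_n\xi_n]\ge(\sqrt a-\delta_n)\|s_n\xi_n\|_\gamma .$$

*Then some admissible pair has both ratios in Eq. (11) at least $a$.*

*Proof.* We have $\mathbb E[W_ns_n\xi_n]\le K+\|W_n\mathbf 1_{|W_n|>K}\|\,\|\xi_n\|$, and $W_n^2$ is uniformly integrable. Taking $K$ large shows that $\xi_n$ is bounded in $L^2$.

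Since $\theta_n\le1$, we may pass to a subsequence along which $\theta_n$ converges and $(s_n,W_n,\xi_n)$ converges in law. The variables $\xi_n$, $W_n\xi_n$, $v_n$ and $\sqrt{v_n}$ are uniformly integrable, and the norm is lower semicontinuous. All the conditions therefore pass to the limit. ∎

**The inequality $\alpha_*<\alpha_c$.** Suppose that it fails. Lemma 3 then gives an admissible pair with both ratios at least $\alpha_c$. By Eq. (9), equality holds in the Cauchy–Schwarz inequality for $(u,s\xi)_\gamma$, so $\xi$ is a positive multiple of $su$. This variable is unbounded, which forces $\theta=0$ and $v=\xi$. It is not constant on $\{\xi>0\}$, so Eq. (8) gives

$$(\mathbb E\sqrt v)^2<\mathbb P(\xi>0)\,\mathbb Ev=\alpha_c\,\mathbb Ev .$$

This is a contradiction.

**An inequality for all witnesses.** Let $\alpha>\alpha_*$. Consider pairs $\xi\in\mathbb R_+^N$ and $\theta\ge0$, with $v=\xi(1-\theta\xi)$, such that

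$$\langle\xi\rangle=1,\qquad\theta\xi\le1,\qquad\langle s\xi\rangle\le\delta,\qquad\langle\sqrt v\rangle\ge\sqrt{\alpha\langle v\rangle}-\delta. \tag{A-9}$$

By Lemma 3, there is $\delta\in(0,1)$ with the following property. Whenever the empirical law of $(s,W)$ is within $\delta$ of its limit, all these pairs satisfy $\langle Ws\xi\rangle\le(\sqrt\alpha-\delta)\|s\xi\|_\gamma$. Apply Eq. (A-2) to the closure of the set of vectors $s\xi/\|\xi\|$. W.h.p., no pair in Eq. (A-9) has $A(s\xi)=0$.

Take $\eta$ from Lemma 2. Put $q(Y)=|Y|_F^2/\operatorname{tr}Y$, with $q(0)=0$, and $C_0=2/(\eta\delta)^2$. We claim that every $x=x^0+h\in\mathcal K_0$ with a semidefinite witness $Y$ satisfies

$$\sum_ih_i\ge\delta|h|_1-C_0\,q(Y). \tag{A-10}$$

This is immediate if $q(Y)\ge\eta^2\delta^2|h|_1$. Otherwise, put $\theta=|h|_1/N$ and $\xi=sh/\theta$. The diagonal of $Y$ is then $\theta v$, and $\operatorname{tr}Y=|h|_1\langle v\rangle$.

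If $\langle v\rangle\le\delta^2$, the last condition of Eq. (A-9) holds trivially. If $\langle v\rangle>\delta^2$, then $|Y|_F\le\eta\operatorname{tr}Y$, and the condition follows from Lemma 2 and $\langle v\rangle\le1$. Since $A(s\xi)=0$, the third condition must fail. Hence $\sum_ih_i>\delta|h|_1$, which proves the claim.

**Removing the error term.** We use the conditioning technique of global correlation rounding [24, 25]. Let $x^{(0)}=x^0+h\in\mathcal K_r$. Given $x=x^{(t)}\in\mathcal K_{r-t}$ with $t<r$, choose a witness $Y=Y^{(t)}$ for this level. If $Y=0$, stay at $x$. Otherwise, choose $i$ with probability $Y_{ii}/\operatorname{tr}Y$. Then move to the first point of Eq. (5) with probability $x_i$, and to the second with probability $1-x_i$.

This defines a martingale with $x^{(t+1)}\in\mathcal K_{r-t-1}$. The conditional mean square of one step is

$$\sum_{i:\,Y_{ii}>0}\frac{Y_{ii}}{\operatorname{tr}Y}\cdot\frac{|Ye_i|^2}{x_i(1-x_i)}=q(Y).$$

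Let $h^{(t)}=x^{(t)}-x^0$. Both $\sum_ih_i^{(t)}$ and $|h^{(t)}|_1=s\cdot h^{(t)}$ are linear in $h^{(t)}$, so their expectations are constant. Therefore

$$\sum_{t<r}\mathbb E\,q(Y^{(t)})\le\mathbb E|h^{(r)}|^2\le\mathbb E|h^{(r)}|_1=|h|_1 .$$

Take expectations in Eq. (A-10) and average over $t<r$. This gives

$$|x^{(0)}|_1-|x^0|_1=\sum_ih_i\ge\Big(\delta-\frac{C_0}r\Big)|h|_1 .$$

The theorem follows with $r=\lceil2C_0/\delta\rceil$ and $c=\delta/2$. ∎
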